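\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\cen}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Av}{Av}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{Limit theorems for resolvent traces of half-heavy tailed Sample Covariance matrices at the upper edge and among the outliers}
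\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\BA_N=\X_N\X_N^*/N$, where $\X_N$ is $P\times N$ and $P/N$ has a positive limit. The entries are i.i.d., standardised, real or with $\Exp x^2=0$, and have a smooth power tail of index $2<\alpha<4$. Malysheva proved a Central Limit Theorem for $\Tr(z-\BA_N)^{-1}$ at fixed non-real $z$. We extend it to $z$ approaching the upper edge of the Marchenko--Pastur law, or a fixed energy beyond it. At the edge, the theorem remains valid when $\Im z\gg\max(N^{\alpha-4},N^{1-\alpha/2})$, for $\alpha\ne10/3$. Beyond the edge it remains valid when $\Im z\gg\max(N^{\alpha/2-2},N^{1-\alpha/2})$, for $\alpha\neq3$. It fails at these critical scales, where we identify the limit laws. For $\alpha>10/3$ and $N^{-2/3+\delta}\le\Im z\ll N^{\alpha-4}$, the edge fluctuations are those of light-tailed matrices, although the fourth moment is infinite.
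\end{abstract}

\section{Introduction}

Let $\X_N$ be a $P\times N$ matrix whose entries are independent copies of a centred random variable $x$ of variance one, and put
\[
\BA_N:=\frac{\X_N\X_N^*}{N},\qquad \G(z):=(z-\BA_N)^{-1}.
\]
The ratio $y:=P/N$ is assumed to have a limit in $(0,\infty)$. The spectrum is then described to first order by the Marchenko--Pastur law, whose upper edge is $\lambda_+=(1+\sqrt y)^2$. We consider the half-heavy tailed case, in which $\Prob(|x|>t)$ decays like $t^{-\alpha}$ with $2<\alpha<4$.

The trace $\Tr\G(z)$ is a Linear Spectral Statistic which resolves the spectrum near $\Re z$ on the scale $\eta=\Im z$. For light tails and fixed $z$ it has Gaussian fluctuations of order one \cite{BS04,Shc11}. For half-heavy tails and fixed $z$, Malysheva \cite{Mal23} proved that the fluctuations are Gaussian of order $N^{1-\alpha/4}$ and computed their covariance kernel. The Wigner case had been treated by Benaych-Georges and Maltsev \cite{BGM16}, and Lodhia and Maltsev \cite{LM22} observed that the kernel is influenced by eigenvalues outside the limiting support.

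For $\eta\to0$, the Central Limit Theorem is known in the bulk and at the edges when all moments are finite \cite{LSX21}. For sparse matrices, He \cite{He20} found a transition between two Gaussian regimes in the bulk. Without a fourth moment, local laws are available for Wigner matrices in the bulk \cite{Agg19} and for sample correlation matrices \cite{LPXZ24}. Closest to our setting is the work of Bao, Lee and Xu \cite{BLX23}. They found a phase transition for the smallest eigenvalue at $\alpha=8/3$, and on the way proved a Central Limit Theorem at distance $N^{-c}$ from the \emph{lower} edge, for small $c$.

The upper edge is different. An entry with $|x|^2/N>\sqrt y$ acts as a supercritical spike \cite{BBP07,BGN12}, and there are of order $N^{2-\alpha/2}$ such entries. The Tracy--Widom law fails \cite{DY18}, and the largest eigenvalues escape to infinity \cite{AAP09}. We know of no earlier mesoscopic limit theorem for this model at an energy $E\ge\lambda_+$.

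We determine how far the theorem of \cite{Mal23} extends at these energies. We assume that the tail of $x$ is smooth, and that $x$ is real or $\Exp x^2=0$. The Central Limit Theorem holds with the kernel of \cite{Mal23} for $\eta\gg\eta_*$, and a different limit appears at $\eta=\eta_*$:
\begin{center}
\begin{tabular}{llll}
Energy & Tail index & $\eta_*$ & Limit at $\eta=\eta_*$\\ \hline
$E=\lambda_+$ & $10/3<\alpha<4$ & $N^{\alpha-4}$ & Gaussian plus Poisson\\
$E=\lambda_+$ & $2<\alpha<10/3$ & $N^{1-\alpha/2}$ & Gaussian, shifted kernel\\
$E>\lambda_+$ & $3<\alpha<4$ & $N^{\alpha/2-2}$ & Poisson\\
$E>\lambda_+$ & $2<\alpha<3$ & $N^{1-\alpha/2}$ & Gaussian, shifted kernel
\end{tabular}
\end{center}
In the first case we continue down to $\eta=N^{-2/3+\delta}$, and find the universal light-tailed edge fluctuations. At the borderline indices $10/3$ and $3$ we lose a factor $N^\delta$ in $\eta_*$. We do not treat scales $\eta\ll N^{1-\alpha/2}$, nor mesoscopic scales in the bulk or at the lower edge.

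The truncation and martingale argument of \cite{BGM16,Mal23} is replaced by a differential equation for the characteristic function, derived from the Schur complement formula as in \cite{Shc11}. The main difficulty is that one large entry can make a Schur complement nearly vanish. We integrate over that entry first. The local law is proved by a recursive moment estimate in the spirit of \cite{LS18}, with a concentration argument modelled on \cite{Cha07} and a small-ball estimate modelled on \cite{RV13}.

Section \ref{sec:results} states the results. Section \ref{sec:main} proves the general limit theorem: we study one large entry and one column, prove the local law, reduce the trace to a sum over columns, and compute the limit. Sections \ref{sec:edge} and \ref{sec:out} derive the two scaling limits. The Appendix contains two lemmas on quadratic forms.

\section{Matrix Model, Notations and Main Results}\label{sec:results}

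\begin{definition}[Smooth half-heavy tails]\label{def:tail}
Let $2<\alpha<4$ and $\gamma:=\alpha/2$. We assume that $\Exp x=0$, $\Exp|x|^2=1$, and:
\begin{itemize}
\item[(T)] $F(t):=\Prob(|x|^2>t)\sim c_0t^{-\gamma}$ as $t\to\infty$, where $c_0>0$.
\item[(S)] $F$ and $F_1(t):=\Exp[x/|x|;\,|x|^2>t]$ are $C^2$ for large $t$, and $|F''(t)|+|F_1''(t)|=O(t^{-\gamma-2})$.
\item[(B)] Either $x$ is real and $\beta:=1$, or $\Exp x^2=0$ and $\beta:=2$.
\end{itemize}
\end{definition}

Condition (S) holds for standardised Student and Pareto laws. No symmetry is required. Taylor's formula for $F((1+s)t)$ with small $s$ shows that $-F'(t)\sim c_0\gamma t^{-\gamma-1}$. Also $|F_1'|\le|F'|$.

Let $m_y(z)=\int(z-t)^{-1}\mu_{\mathrm{MP},y}(dt)$, with $y=P/N$, and put $u(z):=zm_y(z)-1$. The Marchenko--Pastur equation reads
\begin{equation}\label{eq:u}
z=\frac{(1+u)(1+yu)}{u},\qquad \frac1u-yu=-\frac{u}{u'}=\sqrt{(z-\lambda_-)(z-\lambda_+)},
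\end{equation}
where $\lambda_\pm=(1\pm\sqrt y)^2$ and $y|u|^2\le1$. For $E\ge\lambda_+$ we have $u(E)>0$. Define a measure on $(0,\infty)$ and a constant by
\[
\Pi(da):=yc_0\gamma a^{-\gamma-1}da,\qquad c_1:=\frac{\pi c_0\gamma}{\sin\pi(\gamma-1)}.
\]
With principal powers, Euler's integral gives
\begin{equation}\label{eq:euler}
\int\frac{a^2}{1-au}\,\Pi(da)=yc_1(-u)^{\gamma-2},\qquad u\notin[0,\infty).
\end{equation}
We shall use two kernels:
\begin{align*}
C_0(z,w)&:=\frac2\beta\,\frac{yu'(z)u'(w)}{(1-yu(z)u(w))^2},\\
C(z,w)&:=\int\frac{a^2u'(z)u'(w)\,\Pi(da)}{(1-au(z))(1-au(w))}\\
&\phantom{:}=-yc_1u'(z)u'(w)\frac{(-u(z))^{\gamma-1}-(-u(w))^{\gamma-1}}{u(z)-u(w)}.
\end{align*}
The first is the kernel of \cite{BS04}. The second is the kernel of \cite{Mal23}, where $c_1$ is written $c\,\Gamma(1+\alpha/2)$. The closed form there has $u^{\gamma-1}$, which should be read as $(-u)^{\gamma-1}$.

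\begin{definition}[Scales]\label{def:scales}
Let $E=E_N\ge\lambda_+$ be bounded and $0<\eta=\eta_N\le1$. Put
\begin{gather*}
\eps:=N^{1-\gamma},\qquad \theta:=\sqrt{E-\lambda_++\eta},\qquad \rho:=\eta/\theta,\\
n:=N\eps\rho,\qquad \Lambda:=\theta^{-2}+\sqrt n/\eta,\\
\fs:=yc_1u(E)^\gamma\big(2+(1+y)u(E)\big)e^{\ii\pi(\gamma-1)}\in\C^+ .
\end{gather*}
Set $\hat z:=z+\eps\fs$ if $\Im z>0$ and $\hat z:=z+\eps\bar\fs$ if $\Im z<0$. Finally, put $\hat u(z):=u(\hat z)$ and $g_a(z):=\partial_z\log(1-a\hat u(z))$.
\end{definition}

One should think of $n$ as the order of the number of outliers in a window of width $\eta$ at $E$. We write $\cen{X}:=X-\Exp X$.

\begin{theorem}[Limit theorem]\label{thm:main}
Let $x$ be as in Definition \ref{def:tail}. Suppose that, for some $\delta>0$,
\begin{equation}\label{eq:hyp}
\eta\ge\delta N^{1-\alpha/2},\qquad N\eta\rho\ge N^\delta,\qquad \eta\Lambda\ge\delta .
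\end{equation}
Fix $m$. For $p\le m$ let $z_p=E+\eta v_p$, where $v_p$ stays in a compact subset of $\C^+$, and let $b_p\in\C$ be bounded. Put $\cL f:=\Lambda^{-1}\sum_p\big(b_pf(z_p)+\bar b_pf(\bar z_p)\big)$. Then
\begin{multline}\label{eq:main}
\Exp e^{\ii\cL\cen{\Tr\G}}=\exp\Big(-\tfrac12\cL^{\otimes2}C_0\\
+N^{2-\alpha/2}\int\big(e^{\ii\cL g_a}-1-\ii\cL g_a\big)\Pi(da)\Big)+o(1).
\end{multline}
If $n\to\infty$ or $n\to0$, the right-hand side is $\exp(-\frac12\cL^{\otimes2}C_N)+o(1)$, where
\[
C_N(z,w):=C_0(z,w)+N^{2-\alpha/2}C(\hat z,\hat w),\qquad C_N(z_p,\bar z_p)\asymp\Lambda^2 .
\]
In these cases the Central Limit Theorem holds with covariance kernel $C_N$. The hats may be dropped if $\eta\gg N^{1-\alpha/2}$.
\end{theorem}

\begin{remark}
For $\eta=1$ the proof uses neither (S) nor (B), so it contains the Central Limit Theorem of \cite{Mal23}.
\end{remark}

In the next two theorems $x$ is as in Definition \ref{def:tail}, $\eta\to0$, and
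\[
\Theta_N(v):=\eta\,\cen{\Tr\G(E+\eta v)},\qquad v\in\C^+.
\]
The arrow $\Rightarrow$ denotes convergence of finite-dimensional distributions, and the constants in the limits are evaluated at $\lim P/N$. Given $\varkappa>0$, let $W$ be real Gaussian white noise on $\R$ and $\mathcal N$ a compensated Poisson measure on $\R$, both of intensity $\varkappa\,dt$.

\begin{theorem}[Upper edge]\label{thm:edge}
Let $E=\lambda_+$ and $\eta\ge N^{-2/3+\delta}$ for some $\delta>0$, so that $n=N^{2-\alpha/2}\sqrt\eta$. Put
\[
\varkappa=c_0\gamma y^{(3-\alpha)/4},\qquad k_v(t)=\frac1{2\sqrt v(\sqrt v-t)}.
\]
Let $\mathcal G$ be the centred Gaussian process, independent of $\mathcal N$, with $\mathcal G(\bar v)=\overline{\mathcal G(v)}$ and
\[
\Exp\,\mathcal G(v)\mathcal G(v')=\frac1{2\beta\sqrt v\sqrt{v'}(\sqrt v+\sqrt{v'})^2}.
\]
\begin{enumerate}
\item If $\eta\gg\max(N^{\alpha-4},N^{1-\alpha/2})$, then $n^{-1/2}\Theta_N(v)\Rightarrow W(k_v)$.
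\item If $\alpha<10/3$ and $\eta=N^{1-\alpha/2}$, then $n^{-1/2}\Theta_N(v)\Rightarrow W(k_{v+\fs})$.
\item If $\alpha>10/3$ and $\eta=N^{\alpha-4}$, then $\Theta_N(v)\Rightarrow\mathcal G(v)+\mathcal N(k_v)$.
\item If $\alpha>10/3$ and $\eta\ll N^{\alpha-4}$, then $\Theta_N(v)\Rightarrow\mathcal G(v)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Outliers]\label{thm:out}
Fix $E>\lim\lambda_+$ and let $\eta\ge N^{-1/2+\delta}$ for some $\delta>0$. Put
\[
n'=N^{2-\alpha/2}\eta,\qquad \varkappa=yc_0\gamma\,u(E)^{\gamma-1}|u'(E)|,\qquad k_v(t)=\frac1{v-t}.
\]
\begin{enumerate}
\item If $\eta\gg\max(N^{\alpha/2-2},N^{1-\alpha/2})$, then $\Theta_N(v)/\sqrt{n'}\Rightarrow W(k_v)$.
\item If $\alpha<3$ and $\eta=N^{1-\alpha/2}$, then $\Theta_N(v)/\sqrt{n'}\Rightarrow W(k_{v+\fs})$.
\item If $\alpha>3$ and $\eta=N^{\alpha/2-2}$, then $\Theta_N(v)\Rightarrow\mathcal N(k_v)$.
\end{enumerate}
\end{theorem}

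The limiting variance in part 2 is $\pi\varkappa/(\Im v+\Im\fs)$, whereas independent points would give $\pi\varkappa/\Im v$. For $\alpha<3$ the outliers are therefore more rigid than a Poisson process on this scale.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Conventions and linearisation}

A point $z=E+\eta v$ is \emph{admissible} if $v$ stays in a compact subset of $\C^+$, on which constants may depend. Functions are extended to $\C^-$ by reflection, and $\partial=\partial_z$. We write $\zeta=\sqrt z$, so $\Im\zeta\asymp\eta$.

All statements concern arbitrary sequences $(E,\eta,v)$. They are therefore uniform, and we may pass to subsequences. In particular we may assume that $\eta\to0$ or $\eta\asymp1$, and that $\eps=o(\eta)$ or $\eps\asymp\eta$. The last condition in \eqref{eq:hyp} is used only in Subsection \ref{sec:limit}.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. Every variable that we integrate has an $L^p$ norm bounded by a power of $N$, for some fixed $p>1$. Events of probability $O(N^{-D_0})$, with $D_0$ a large enough constant, are thus \emph{negligible}, and we discard them without comment.

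Put
\begin{gather*}
M:=N\eta\rho\ge N^\delta,\qquad \nu:=\frac1{N\theta}=\frac{\rho^2}M,\qquad \nn(t):=\min(1,|t|),\\
\Upsilon:=\frac{\theta\Lambda}N=\nu+\sqrt{\frac{\eps}{N\rho}},\qquad \varpi:=\min(\Upsilon,\eps+\nu).
\end{gather*}
The definitions give
\begin{equation}\label{eq:scales}
\begin{gathered}
\eps\lesssim\eta\lesssim\rho\le\sqrt\eta\le\theta\lesssim1,\qquad \nu\le\eta/M,\\
\nu+\sqrt{\nu\eps}\lesssim\varpi,\qquad \eps/M+1/N=o(\varpi).
\end{gathered}
\end{equation}
By \eqref{eq:u}, at admissible points $|z|\asymp|u|\asymp|1+u|\asymp|1+yu|\asymp1$ and
\begin{equation}\label{eq:ubounds}
|u'|^{-1}\asymp|1-yu^2|\asymp1-y|u|^2\asymp\theta,\qquad -\Im u\asymp\rho .
\end{equation}
The point $\hat z$ is again admissible. Hence $|1-a\hat u|\asymp\big|a-|\hat u|^{-1}\big|+\rho$, which yields
\begin{equation}\label{eq:g}
|\eta g_a(z)|\asymp\frac{\rho a}{\big|a-|\hat u|^{-1}\big|+\rho}\lesssim1,\qquad
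N^{2-\gamma}\int|\eta g_a(z)|^2\,\Pi(da)\asymp n .
\end{equation}

The local law involves a second shift, $\fs_0:=c_1Eu(E)^{\gamma-1}e^{\ii\pi(\gamma-1)}$. Define
\begin{gather*}
\tilde u:=u(z+\eps\fs_0),\qquad \sigma_1:=-y(1+\tilde u)/\zeta,\qquad \sigma_2:=-(1+y\tilde u)/\zeta,\\
\omega_1:=\zeta+\sigma_2,\qquad\omega_2:=\zeta+\sigma_1,\qquad
\mathsf h:=\sigma_2+\frac1{\omega_2},\qquad \mathsf A:=\frac{-1}{\zeta(1-\omega_2^{-2})}.
\end{gather*}

\begin{lemma}\label{lem:det}
For $i=1,2$ we have $|\omega_i|\asymp1$ and $\Im\sigma_i\asymp\Im\omega_i\asymp\rho$. Moreover $|1-\omega_2^{-2}|\asymp\theta$, and
\[
\mathsf h=\frac{\eps\fs_0y\tilde u}{z\omega_2},\qquad
\mathsf A=(1+o(1))\,\omega_2\frac{\hat u'}{\hat u},\qquad
\frac1{\omega_1\omega_2}=\hat u+o(\rho).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:u}, $\zeta\omega_1=y+1/\tilde u-\eps\fs_0$ and $\zeta\omega_2=1+1/\tilde u-\eps\fs_0$. This gives $|\omega_i|\asymp1$, the formula for $\mathsf h$, and
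\begin{align*}
\zeta\omega_2(1-\omega_2^{-2})&=-\tilde u/\tilde u'+O(\eps),\\
1/(\omega_1\omega_2)&=\tilde u+\eps\fs_0\tilde u(1+(1+y)\tilde u)/z+O(\eps^2).
\end{align*}
If $\eta\to0$, then $\Re\tilde u>0$, and $\Im\sigma_i\asymp\rho$ follows from \eqref{eq:ubounds}. If $\eta\asymp1$, it follows because $\sigma_i$ is within $O(\eps)$ of the Stieltjes transform of a positive measure, evaluated at $\zeta$.

With $u=u(E)$, one checks that
\[
\fs-\fs_0=-\fs_0\frac{(1-yu^2)(1+(1+y)u)}{uE}=O(\theta).
\]
Since $\eps=o(\theta)$, we get $\hat u=\tilde u+O(\eps)$ and $\hat u'=(1+o(1))\tilde u'$. This proves the remaining claims, except for the last one when $\eps\asymp\rho$. In that case $\theta\asymp1$ and $\eta\to0$. The claim then follows from Taylor's formula, because $u'(E)(\fs-\fs_0)=\fs_0u(1+(1+y)u)/E$.
\end{proof}

Let $I_1$ and $I_2$ index the rows and the columns of $\X_N$, and set
\[
H:=\frac1{\sqrt N}\begin{pmatrix}0&\X_N\\ \X_N^*&0\end{pmatrix},\qquad R:=(H-\zeta)^{-1},\qquad s_i:=\frac1N\sum_{j\in I_i}R_{jj}.
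\]
The upper left block of $R$ is $-\zeta\G$. Since $s_1-s_2=(1-y)/\zeta=\sigma_1-\sigma_2$, we can define
\[
\Delta:=s_1-\sigma_1=s_2-\sigma_2 .
\]
A superscript $(T)$ means that the indices in $T$ have been removed; matrices are then padded with zeros. Let $h_k$ be the $k$-th column of $H$, let $\Exp_k$ be the expectation over $h_k$, and put $Q_k=1-\Exp_k$. The Schur complement formula and the Ward identity state that
\[
R_{kk}=-\frac1{w_k},\qquad w_k:=\zeta+h_k^*R^{(k)}h_k,\qquad
\sum_j|R_{kj}|^2=\sum_j|R_{jk}|^2=\frac{\Im R_{kk}}{\Im\zeta}.
\]
The matrix $R-R^{(k)}=Re_ke_k^*R/R_{kk}$ has rank one, and its trace norm is
\begin{equation}\label{eq:rank}
\|R-R^{(k)}\|_{\rm tr}=\frac{\Im w_k}{|w_k|\,\Im\zeta}\lesssim\frac1\eta=\frac{N\rho}M .
\end{equation}
The same identities hold for minors. For $k\in I_2$, the formula for the determinant of a rank-one perturbation gives
\begin{equation}\label{eq:logder}
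\Tr\G-\Tr\G^{(k)}=\partial\log(w_k/\zeta).
\end{equation}
Finally, a holomorphic $f:\C^+\to\C^+$ satisfies $|f'(z)|\le\Im f(z)/\Im z$. Hence $|f|$ and $\Im f$ change by at most a constant factor between admissible points. We call this Harnack's inequality.

\subsection{Properties of one large entry}

Let $h$ be distributed as $x/\sqrt N$ or $\bar x/\sqrt N$, and put $a=|h|^2$. By (T), for all $t>0$ and $0\le\ell\le1$,
\begin{equation}\label{eq:moments}
\Exp[a^2;a\le t]\lesssim\frac\eps Nt^{2-\gamma},\qquad \Exp[a^\ell;a>t]\lesssim\frac\eps Nt^{\ell-\gamma}.
\end{equation}
Fix a small $\tau>0$ and a smooth $\chi:\R\to[0,1]$ which equals $0$ on $(-\infty,\tau]$ and $1$ on $[2\tau,\infty)$. Constants may depend on $\tau$, except for those multiplying $\tau^{2-\gamma}$.

\begin{lemma}\label{lem:entry}
Let $f,r\in\C^+$ satisfy $\Im f\gtrsim\eta$ and $|r|\lesssim1/\rho$. Let $U$ be one of $1,h,\bar h,a$, so that $|U|=a^\ell$. With $\chi=\chi(a|r|)$ and $\mathsf K=\eps|r|^{\gamma-\ell}/N$,
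\begin{gather*}
\Exp|U|\chi+\Big|\Exp\frac{U\chi}{f+ar}\Big|\lesssim\mathsf K,\qquad
\Exp\frac{|U|\chi}{|f+ar|}+\Big|\Exp\frac{U\chi}{(f+ar)^2}\Big|\lesssim\mathsf K\log N,\\
\Exp\frac{|U|\chi}{|f+ar|^2}\lesssim\frac{\mathsf K}{\Im f+\Im r/|r|}.
\end{gather*}
\end{lemma}

\begin{proof}
If $\eta\asymp1$, everything follows from \eqref{eq:moments}. In general put $t=a|r|$. On the support of $\chi$ we have $|x|^2\gtrsim N\rho\to\infty$. By (S), the law of $t$ weighted by $U\chi$ or by $|U|\chi$ is $\mathsf K\mathsf p(t)dt$, where $\mathsf p\in C^1(\R)$ vanishes for $t\le\tau$ and $|\mathsf p|+|\mathsf p'|\lesssim(1+|t|)^{-\gamma}$.

Write $f+ar=(t-t_0)r/|r|$. The Cauchy transform of the integrable Lipschitz function $\mathsf p$ is bounded, which gives the first estimate. For $t\ge\tau$,
\[
|t-t_0|\ge\max\big(|t-\Re t_0|,\ \Im f+\tau\Im r/|r|\big).
\]
This gives the other estimates, once we integrate by parts in $\int\mathsf p(t)(t-t_0)^{-2}dt$.
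\end{proof}

\subsection{Properties of one column}

Fix an index $k$ of $H$ or of a minor, and condition on everything except $h=h_k$. Let $B$ be the diagonal block of $R^{(k)}$ on which $h$ is supported. Put $r_j=B_{jj}$, let $a_j$ be the squared modulus of the $j$-th coordinate $h(j)$ of $h$, and define
\begin{gather*}
S:=\zeta+\frac1N\sum_jr_j,\qquad d:=\zeta+\sum_ja_jr_j,\qquad d_j:=d-a_jr_j,\\
q:=\sum_{i\ne j}\overline{h(i)}B_{ij}h(j),\qquad w:=w_k=d+q,\qquad Y:=\frac1S-\frac1w .
\end{gather*}
We call $B$ \emph{regular} if, with fixed implicit constants,
\[
|S|\asymp1,\qquad \frac1N\sum_j\Im r_j\asymp\rho,\qquad \rho|r_j|^2\lesssim\Im r_j\quad\text{for all }j.
\]
By Harnack's inequality, regularity at one admissible point implies regularity at the others. It also implies $\|B\|_{HS}^2\lesssim N^2\nu$, by the Ward identity, and
\begin{equation}\label{eq:weakreg}
r_j\in\C^+,\qquad|S|\asymp1,\qquad|r_j|\lesssim1/\rho,\qquad\frac1N\sum_j|r_j|^2\lesssim1 .
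\end{equation}
To isolate the first large entry, put $\chi_j=\chi(a_j|r_j|)$ and
\[
\Omega_0:=\prod_j(1-\chi_j),\qquad\Omega_j:=\chi_j\prod_{i<j}(1-\chi_i),\qquad\bar\Omega:=1-\Omega_0=\sum_{j\ge1}\Omega_j .
\]

\begin{lemma}\label{lem:col}
Let $B$ be regular and $\tau$ small enough.
\begin{enumerate}
\item W.o.p. $\Im w\gtrsim\rho$ and $\Im d_j\gtrsim\rho$. Also $\Exp_k|\Im(w-S)|+\Exp_k|\Im(d_j-S)|=o(\rho)$.
\item The event $\{\Omega_0\ne0,\ |d-S|>|S|/2\}$ is negligible, and
\begin{gather*}
\Exp_k|d-S|\lesssim\eps^{1/\gamma},\qquad\Exp_k\nn(d-S)^2+\Exp_k\bar\Omega\lesssim\eps,\\
\Exp_k\Omega_0|d-S|^2\le(C\tau^{2-\gamma}+o(1))\eps .
\end{gather*}
This part uses only \eqref{eq:weakreg}.
\item The variables $|q|^2/\nu$ are uniformly integrable, and
\begin{gather*}
\rho^{-1}\Exp_k\big[|q|^2;|q|>|S|/4\big]\lesssim(\nu+\eps)/M,\\
\Exp_k|q|\big(\bar\Omega+\nn(d-S)\big)=o(\sqrt{\nu\eps}).
\end{gather*}
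\item We have $|\Exp_k\bar\Omega/d|\lesssim\eps$, $\ \Exp_k\bar\Omega/|d|\lesssim\eps\log N$, and
\[
\Exp_k\frac{\bar\Omega(1+|q|^2/\nu)}{|d|^2}\lesssim\frac\eps\rho,\qquad
\Exp_k\frac{\bar\Omega q}{d^2}=o(\sqrt{\nu\eps}).
\]
\end{enumerate}
In the moment bounds, $q$ and $d-S$ may each be evaluated at any other admissible point.
\end{lemma}

\begin{proof}
1. Apply Lemmas \ref{lem:quad} and \ref{lem:ball} to $\Im B$, and to its diagonal with the $j$-th entry deleted. These matrices have trace $\asymp N\rho$, operator norm $O(N\rho/M)$ and Hilbert--Schmidt norm $O(N\sqrt\nu)=o(N\rho)$.

2. Split $d-S=\sum_j\cen{a_j}r_j$ into two centred sums, according to whether $a_j|r_j|\le t$. By \eqref{eq:moments}, the first has variance $O(\eps t^{2-\gamma})$ and the second has $L^1$ norm $O(\eps t^{1-\gamma})$. The choices $t=\eps^{1/\gamma}$ and $t=1$ give the first two bounds on $d-S$, and $\Exp_k\bar\Omega\le\sum_j\Exp_k\chi_j\lesssim\eps$.

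Now take $t=2\tau$. When $\Omega_0\ne0$, the second sum is a constant of size $O(\eps)$, which gives the last bound. By Bennett's inequality \cite{BLM13}, the first sum exceeds $|S|/4$ in modulus with probability $O(\eps^{c/\tau})$, where $c$ does not depend on $\tau$.

3. Let $q'$ be the form $q$ with $x$ replaced by $x'=\cen{x\mathbf 1_{|x|\le L}}$, and put $q''=q-q'$. By Lemma \ref{lem:quad},
\[
\Exp_k|q''|^2\lesssim\nu\,\Exp[|x|^2;|x|>L],
\]
and $\Exp_k|q'|^4\le C_L\nu^2$ for fixed $L$. This proves uniform integrability.

For $L=\sqrt N$ we have $\Exp|x'|^4\lesssim N\eps$. The rows and columns of $B$ have squared norm $O(1/(\rho\eta))$. The same lemma then gives $\Exp_k|q'|^4\lesssim\nu^2+\nu\eps^2/(\rho\eta)$ and $\Exp_k|q''|^2\lesssim\nu\eps$. Since $|q|^2\mathbf 1_{|q|>|S|/4}\lesssim|q'|^4+|q''|^2$, the tail bound follows.

Lastly, $\Xi=\bar\Omega+\nn(d-S)$ satisfies $\Exp_k\Xi=o(\sqrt\eps)$ and $\Exp_k\Xi^2\lesssim\eps$. Split $\Exp_k|q|\Xi$ according to whether $|q|\le L\sqrt\nu$, and use uniform integrability.

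4. In the term with $\Omega_j$, integrate first over $h(j)$, using Lemma \ref{lem:entry} with $f=d_j$. As $\sum_j|r_j|^\gamma\lesssim N$, this proves the bounds which do not involve $q$. For the others write
\[
q=q_j+\overline{h(j)}V_j+h(j)V_j',
\]
where $q_j,V_j,V_j'$ do not depend on $h(j)$. We have $\Exp_k|q_j|^2\lesssim\nu$ and $\Exp_k(|V_j|^2+|V_j'|^2)\lesssim\Im r_j/(N\eta)$. Therefore
\[
\Exp_k\frac{\bar\Omega|q|^2}{|d|^2}\lesssim\frac\eps N\sum_j\Big(\frac{|r_j|^\gamma\nu}\rho+\frac{|r_j|^{\gamma-1}}{\Im r_j/|r_j|}\cdot\frac{\Im r_j}{N\eta}\Big)\lesssim\frac{\eps\nu}\rho .
\]
Similarly, by Cauchy--Schwarz and \eqref{eq:weakreg},
\begin{align*}
\Big|\Exp_k\frac{\bar\Omega q}{d^2}\Big|&\lesssim\frac{\eps\log N}N\sum_j\Big(|r_j|^\gamma\sqrt\nu+|r_j|^{\gamma-1/2}\sqrt{\frac{\Im r_j}{N\eta}}\Big)\\
&\lesssim\eps\sqrt\nu\,(1+\rho^{3/2-\gamma})\log N .
\end{align*}
This is $o(\sqrt{\nu\eps})$, because $\rho\gtrsim\eps$ and $\gamma<2$. Harnack's inequality for $r_j$ gives the last assertion of the lemma.
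\end{proof}

Put $\mathcal A:=\{|w|<|S|/4\}$ and $\cD(r):=\Exp_k[1/S-1/d]$. The latter is a function of the vector $r=(r_j)$ alone.

\begin{lemma}[Diagonalisation]\label{lem:diag}
If $B$ is regular, then
\begin{gather}
\Exp_k\bar\Omega|1/w-1/d|=o(\eps),\label{eq:d1}\\
\Exp_k[|w|^{-1};\mathcal A]\lesssim\eps\log N+\nu,\qquad\Exp_k[\Im w/|w|^2;\mathcal A]\lesssim\eps+\nu,\label{eq:d2}\\
\Exp_k(\Im w/|w|)^2+\Exp_k\big[|Y|\Im w/|w|\big]\lesssim\eta,\label{eq:d3}\\
\Exp_kY=\cD(r)-S^{-3}\Exp_kq^2+o(\varpi).\label{eq:d4}
\end{gather}
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:col}, the bound $|w|\gtrsim\rho$, and the identity
\begin{equation}\label{eq:expand}
\frac1d-\frac1w=\frac q{d^2}-\frac{q^2}{d^2w}.
\end{equation}
By part 4, the left-hand side of \eqref{eq:d1} is $O\big(\eps\rho^{-1}(\sqrt\nu+\nu/\rho)\big)=O(\eps M^{-1/2})$.

In \eqref{eq:d2}, the contribution of $\bar\Omega$ is bounded by \eqref{eq:d1} and part 4, since $\Im w/|w|^2=\Im(-1/w)\ge0$. If $\Omega_0\ne0$, then $\mathcal A$ forces $|q|>|S|/4$, and part 3 applies.

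Always $\Im w/|w|\lesssim\rho+\nn(w-S)$, and off $\mathcal A$ we have $|Y|\lesssim\nn(w-S)$. As $\Exp_k\nn(w-S)^2\lesssim\eps+\nu$, the bound \eqref{eq:d3} follows from \eqref{eq:d2}.

For \eqref{eq:d4}, the expectation of \eqref{eq:expand} with weight $\bar\Omega$ is $o(\sqrt{\nu\eps})+O(\eps/M)$, by part 4. Since $\Exp_kq=0$, part 3 gives
\[
\Exp_k[\Omega_0q/d^2]=\Exp_k[q(\Omega_0d^{-2}-S^{-2})]=o(\sqrt{\nu\eps}).
\]
In $\Exp_k[\Omega_0q^2/(d^2w)]$, the event $|q|>|S|/4$ contributes $O((\nu+\eps)/M)$. On its complement, $\Omega_0/(d^2w)$ is bounded and equals $S^{-3}+o(1)$ in probability. Uniform integrability and \eqref{eq:scales} finish the proof.
\end{proof}

\begin{lemma}\label{lem:D}
Assume only \eqref{eq:weakreg}. Then $\cD(r)=O(\eps)$ and
\begin{equation}\label{eq:Dder}
\Big|\frac{\partial\cD}{\partial r_j}\Big|\lesssim\frac{\eps\log N}N(1+|r_j|)^{\gamma-1}.
\end{equation}
Moreover, $\cD(r)=\mathsf h+o(\eps)$ if $r$ has $P$ coordinates, $\eta\to0$, $S-\omega_2\to0$ and
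\begin{equation}\label{eq:most}
\frac1N\sum_j|r_j+1/\omega_1|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\Exp_kd=S$, we have $\cD=\Exp_kJ(d)$, where
\[
J(d):=\frac1S-\frac1d-\frac{d-S}{S^2}=-\frac{(d-S)^2}{S^2d}.
\]
The weight $\Omega_0$ contributes at most $(C\tau^{2-\gamma}+o(1))\eps$. In the term with $\Omega_j$, integration over $a_j$ produces $\mathcal J(d_j,r_j)$, where
\[
\mathcal J(f,r):=\Exp[\chi(a|r|)J(f+ar)],\qquad|\mathcal J(f,r)|\lesssim\frac\eps N|r|^\gamma(1+|f|).
\]
Hence $\cD=O(\eps)$.

Under the additional hypotheses, we may assume that $\omega_1$ and $\omega_2$ converge. Their limits are positive, and $1/(\omega_1\omega_2)=u(E)+o(1)$. By \eqref{eq:most}, \eqref{eq:weakreg} and H\"older's inequality, only indices with $r_j=-1/\omega_1+o(1)$ matter. For these, $d_j-\omega_2\to0$ in $L^1$, and $\prod_{i<j}(1-\chi_i)\to1$ in probability.

The density $\mathsf p$ in the proof of Lemma \ref{lem:entry}, for $U=1$, converges uniformly to $c_0\gamma\chi(t)t^{-\gamma-1}$ and has bounded derivative. Its Cauchy transform therefore converges uniformly, to a function which is continuous up to the real axis from either side. The side is fixed by the condition $d_j+ar_j\in\C^+$. Letting $N\to\infty$ and then $\tau\to0$, we obtain from \eqref{eq:euler}, with $u=u(E)$,
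\[
\frac\cD\eps=-\frac1{\omega_2}\int\frac{a^2u^2\,\Pi(da)}{1-au+\ii0}+o(1)=-\frac{yc_1u^\gamma e^{\ii\pi\gamma}}{\omega_2}+o(1)=\frac{\mathsf h}\eps+o(1).
\]

Next, $\partial\cD/\partial r_j=\Exp_k[a_j(d^{-2}-S^{-2})]$. By Lemma \ref{lem:entry}, the weight $\Omega_j$ contributes $O(\eps|r_j|^{\gamma-1}N^{-1}\log N)$. The weights $\Omega_i$ with $i\ne0,j$ together contribute $O(\eps N^{-1}\log N)$, as $\Exp a_j=1/N$.

The weight $a_j\Omega_0$ defines a product measure of mass at most $1/N$. After normalising it, \eqref{eq:moments} shows that $(a_i-1/N)r_i$ has mean and variance $O(\eps|r_i|^\gamma/N)$ for $i\ne j$, and $O(\eps|r_j|^{\gamma-1})=o(1)$ for $i=j$. Now \eqref{eq:Dder} follows from
\[
d^{-2}-S^{-2}=-2S^{-3}(d-S)+O(|d-S|^2),\qquad|d-S|\le|S|/2 .\qedhere
\]
\end{proof}

\subsection{Local law}

\begin{proposition}\label{prop:local}
W.o.p., $\Delta=o(\rho)$ uniformly over admissible $z$, and both diagonal blocks of $R^{(T)}$ are regular for all $|T|\le2$.
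\end{proposition}

\begin{proof}
Consider
\[
\mathcal X(\Delta):=s_2+\frac1{\omega_2+\Delta}-\mathsf h=\Delta\Big(1-\frac1{\omega_2(\omega_2+\Delta)}\Big).
\]
By Lemma \ref{lem:det}, there is $c_*>0$ such that for $|\Delta|\le3c_*\rho$,
\[
|\mathcal X|\asymp\theta|\Delta|,\qquad|\mathcal X'|\lesssim\theta,\qquad\Im(\sigma_i+\Delta)\asymp\rho,\qquad|\omega_i+\Delta|\asymp1 .
\]

\emph{Step 1: regularity.} We claim that w.o.p. the following implication holds. If $|\Delta|\le2c_*\rho$, then the blocks in the statement are regular; if also $\eta\to0$, then \eqref{eq:most} holds for every $k\in I_2$.

By \eqref{eq:rank}, the hypothesis implies $\Im s_i^{(T\cup\{j\})}\asymp\rho$, and this event does not depend on $h_j$. On it, Lemma \ref{lem:ball} gives $\Im w_j^{(T)}\gtrsim\rho$ w.o.p. This is the inequality $\rho|R_{jj}^{(T)}|^2\lesssim\Im R_{jj}^{(T)}$, so the blocks are regular.

For \eqref{eq:most}, let $\phi(r)=\min(|r+1/\omega_1|,|2\omega_1|^{-1})$. This function is bounded, and Lipschitz both in $r$ and in $1/r$. For $l\in I_1$ put
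\[
\mathcal T=\frac1N\sum_{j\in I_1}Q_j\phi(r_j),\qquad\mathcal T_l=\frac1N\sum_{j\in I_1\setminus\{l\}}Q_j\phi(r_j^{(l)}).
\]
By \eqref{eq:rank} we have, deterministically,
\[
\sum_j|r_j-r_j^{(l)}|\lesssim\frac1\eta,\qquad
\Exp_j\Big|\frac1{r_j}-\frac1{r_j^{(l)}}\Big|=\Exp_j\big|h_j^*(R^{(kj)}-R^{(kjl)})h_j\big|\lesssim\frac1{N\eta}.
\]
Thus $|\mathcal T-\mathcal T_l|\lesssim1/(N\eta)$. As $\mathcal T_l$ does not depend on $h_l$,
\[
\Exp\mathcal T^{2p}=\frac1N\sum_l\Exp\big[(Q_l\phi(r_l))(\mathcal T^{2p-1}-\mathcal T_l^{2p-1})\big]\lesssim\frac1{N\eta}\Exp\Big(|\mathcal T|+\frac1{N\eta}\Big)^{2p-2}.
\]
So $\|\mathcal T\|_{2p}\lesssim(N\eta)^{-1/2}$ for each $p$, and $\mathcal T=o(1)$ w.o.p. By Lemma \ref{lem:col},
\[
\Exp_j\phi(r_j)\lesssim\Exp_j|w_j^{(k)}-\omega_1|\lesssim\rho+\eps^{1/\gamma}+\sqrt\nu\to0 .
\]
Hence $N^{-1}\sum_j\phi(r_j)\to0$, which with \eqref{eq:weakreg} gives \eqref{eq:most}.

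\emph{Step 2: a forbidden annulus.} Fix $0<c'<c_*/4$ and $p\ge2$. Let $\psi:\C\to[0,1]$ be $O(1/\rho)$-Lipschitz, supported in $c'\rho\le|\Delta|\le c_*\rho$, and equal to $1$ on $2c'\rho\le|\Delta|\le c_*\rho/2$. The function $\Phi=\psi^p/\mathcal X$ satisfies $|\Phi|\lesssim\psi^p/\eta$ and $|\nabla\Phi|\lesssim\psi^{p-1}/(\eta\rho)$.

Fix $k\in I_2$ and put $\Delta_k=S-\omega_2$. The columns are exchangeable and $R_{kk}=Y-1/S$, so
\begin{multline*}
\Exp\psi(\Delta)^p=\Exp\big[(\Exp_kY-\mathsf h)\Phi(\Delta_k)\big]+\Exp\big[(Y-\mathsf h)(\Phi(\Delta)-\Phi(\Delta_k))\big]\\
+\Exp\Big[\Big(\frac1{\omega_2+\Delta}-\frac1{\omega_2+\Delta_k}\Big)\Phi(\Delta)\Big].
\end{multline*}
Since $|\Delta-\Delta_k|\lesssim\rho/M$, the integrands vanish unless $|\Delta_k|\le\frac32c_*\rho$. This event does not depend on $h_k$, and Step 1 applies on it.

There, \eqref{eq:d4} and Lemma \ref{lem:D} give $\Exp_kY-\mathsf h=o(\eta)$. Indeed, $\Exp_kY=\cD+o(\eta)$; if $\eps=o(\eta)$ then $\cD$ and $\mathsf h$ are $o(\eta)$, and otherwise $\eta\to0$. From \eqref{eq:rank} and \eqref{eq:d3},
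\[
\Exp_k|Y-\mathsf h||\Delta-\Delta_k|\lesssim\frac1N=\frac{\eta\rho}M,\qquad\Exp_k|\Delta-\Delta_k|\lesssim\frac{\sqrt\eta}{N\eta}\le\frac\eta M .
\]
Writing $\psi=\psi(\Delta)$, we conclude that
\[
\Exp\psi^p\le o(1)\,\Exp(\psi+C/M)^p+\frac CM\,\Exp(\psi+C/M)^{p-1}.
\]
Therefore $\|\psi\|_p=O(1/M)$ for every $p$, and w.o.p. $|\Delta|/\rho\notin[2c',c_*/2]$.

\emph{Step 3: continuity.} The first two conditions in \eqref{eq:hyp} persist when $\eta$ is replaced by $\eta'\in[\eta,1]$. As a function of $(\eta',v)$, the ratio $\Delta/\rho$ has a Lipschitz constant polynomial in $N$. At $\eta'=1$ it is $o(1)$ w.o.p., by the Marchenko--Pastur theorem \cite[Chapter 3]{BS10} and the bounded differences inequality, which applies by \eqref{eq:rank}. Step 2 on a fine net of polynomial size now gives $|\Delta|\le3c'\rho$ w.o.p. Since $c'$ is arbitrary, Step 1 completes the proof.
\end{proof}

From now on $k\in I_2$. We record one consequence. W.o.p., if $z$ and one of $z',\bar z'$ are admissible,
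\begin{equation}\label{eq:qq}
\frac{\Exp_k[q(z)q(z')]}{S(z)S(z')}=\frac2{\beta N}\,\frac{yu(z)u(z')}{1-yu(z)u(z')}+o(\varpi).
\end{equation}
If $\eta\asymp1$, both sides are $O(1/N)=o(\varpi)$ up to the stated error, and (B) is not needed. In general, (B) and the resolvent identity give
\[
\Exp_k[q(z)q(z')]=-\frac{2\zeta\zeta'}{\beta N^2}\,\frac{\Tr\G^{(k)}(z)-\Tr\G^{(k)}(z')}{z-z'}+O(1/N).
\]
By the local law, $N^{-1}\Tr\G^{(k)}=ym_y+o(\rho)+O(\eps/\theta)$. By Cauchy's estimate, substituting $ym_y$ costs $o(\nu)+O(\eps/M)$. Now \eqref{eq:qq} follows from \eqref{eq:u}, $m_y=u/(1+yu)$ and $S=\zeta/(1+yu)+o(1)$.

\subsection{Decomposition over the columns}

\begin{proposition}\label{prop:lin}
For admissible $z$, the variable $X:=\Lambda^{-1}\cen{\Tr\G(z)}$ satisfies
\[
X=\frac{\mathsf A}\Lambda\sum_{k\in I_2}Q_kR_{kk}+\mathcal E,\qquad\Exp|\mathcal E|=o(1+\Exp|X|).
\]
\end{proposition}

\begin{proof}
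By \eqref{eq:d4} and \eqref{eq:qq}, in $L^1$,
\[
\cen{\Exp_kR_{kk}}=\cen{-1/S}+\cen{\cD(r)}+o(\Upsilon).
\]
Since $S=\omega_2+o(\rho)$ w.o.p., the first term is $\omega_2^{-2}\cen{\Delta_k}$, up to an $L^1$ error $o(\rho\,\Exp|\cen{\Delta_k}|+\Upsilon)$. To replace $\Delta_k$ by $\Delta$, use \eqref{eq:logder} and the gradient estimate for the harmonic function $\arg w-\arg\omega_2$. This function is $O(|w-\omega_2|)$, so
\[
\Exp|\cen{\Delta-\Delta_k}|\lesssim\frac{o(\rho)+\sqrt\nu+\eps^{1/\gamma}}{N\eta}=o(\Upsilon).
\]

It remains to show that $\Exp|\cen{\cD(r)}|=o(\Upsilon)$. For large $K$ put $\tilde r_j=r_j\min(1,K/|r_j|)$. This changes $S$ by $O(1/K)$. Hence w.o.p. \eqref{eq:weakreg} holds on the segment from $r$ to $\tilde r$, and on the segment from $\tilde r$ to $\tilde r^{(l)}$ for each column $l\ne k$. By \eqref{eq:rank} and \eqref{eq:d3}, applied to column $l$ of $H^{(k)}$,
\[
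\Exp\Big(\sum_j|r_j-r_j^{(l)}|\Big)^2\lesssim\frac1\eta .
\]
The Efron--Stein inequality \cite{BLM13} and \eqref{eq:Dder} give
\begin{equation}\label{eq:ES}
\Var\cD(\tilde r)\lesssim\frac{\eps^2K^{2\gamma-2}\log^2N}{N\eta}\le\Upsilon^2\,\frac{\eps\rho}\eta K^{2\gamma-2}\log^2N .
\end{equation}

If $\gamma<3/2$, take $K=C/\rho$ with $C$ large. Then $\tilde r=r$ w.o.p., and \eqref{eq:ES} is $O(\Upsilon^2\eps^{3/2-\gamma}\log^2N)=o(\Upsilon^2)$.

If $\gamma\ge3/2$, let $K$ be a large constant. Then \eqref{eq:ES} is $O(\Upsilon^2\sqrt\eps\log^2N)$. By \eqref{eq:Dder}, and by \eqref{eq:d2} applied to row $j$ of $H^{(k)}$,
\[
\Exp|\cD(r)-\cD(\tilde r)|\lesssim\eps\rho^{1-\gamma}\log N\;\Exp(|r_j|-K)_+\lesssim\eps\rho^{1-\gamma}(\eps\log N+\nu)\log N .
\]
The term with $\nu$ is $o(\nu)$. Since $N\eps^2\le1$, the square of the other term is at most
\[
\Upsilon^2N\eps^3\rho^{3-2\gamma}\log^4N\lesssim\Upsilon^2\eps^{4-2\gamma}\log^4N=o(\Upsilon^2).
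\]

Averaging $\cen{R_{kk}}=Q_kR_{kk}+\cen{\Exp_kR_{kk}}$ over $k$, we obtain in $L^1$
\[
(1-\omega_2^{-2})\cen\Delta=\frac1N\sum_kQ_kR_{kk}+o\big(\Upsilon+\theta\,\Exp|\cen\Delta|\big).
\]
This is the claim, because $X=-N\cen\Delta/(\zeta\Lambda)$.
\end{proof}

\subsection{Computation of the limit}\label{sec:limit}

Fix an admissible $z$. Since $\eta\Lambda\gtrsim1$,
\[
\fu:=\frac{\eps+\nu}{\eta\Lambda}\lesssim\Upsilon,\qquad\text{while}\qquad\frac{N|\mathsf A|}\Lambda\asymp\frac1\Upsilon .
\]
So an error $o(\fu)$ per column is acceptable. Surround $z$ and each $z_p$ by a circle whose radius is half the imaginary part of its centre. Let $\Av f$ be $|f(z)|$ plus the mean of $|f|$ over these circles. For holomorphic $f:\C^+\to\C^+$ and $|\xi|\le1$, put
\[
Y(f):=\frac1{S(z)}-\frac1{f(z)},\quad D(f):=\cL\,\partial\log\frac fS,\quad\cF(f):=Y(f)\big(e^{\ii\xi D(f)}-1\big).
\]
Then $D(f)$ is real and $D(S)=0$. Harnack's inequality and the gradient estimate for $\arg f_1-\arg f_2$ give
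\begin{equation}\label{eq:Dbounds}
\eta\Lambda|D(f)|\lesssim\rho+\frac{\Im f(z)}{|f(z)|},\qquad\eta\Lambda|D(f_1)-D(f_2)|\lesssim\Av\nn\Big(\frac{f_1-f_2}{f_2}\Big).
\end{equation}

\begin{lemma}\label{lem:tight}
We have $\Exp|X|=O(1)$, and hence $\Exp|\mathcal E|=o(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:logder}, $X=X_k+D'$, where $X_k$ does not depend on $h_k$ and $D'=\Lambda^{-1}\partial\log(w/S)(z)$. The bounds \eqref{eq:Dbounds} apply to $D'$. Thus $\eta\Lambda|YD'|$ is $O(\nn(w-S)\Av\nn(w-S))$ off $\mathcal A$, and $O(\Im w/|w|^2)$ on $\mathcal A$. Also $|\Exp_kY|\lesssim\eps+\nu$. With \eqref{eq:d2} we get $\Exp|Q_kY||D'|\lesssim\fu$.

Multiply the identity in Proposition \ref{prop:lin} by $\phi(X)$, where $\phi(t)=\bar t/\max(1,|t|)$. As $Q_kR_{kk}=Q_kY$, we may subtract $\phi(X_k)$ in the $k$-th term. The function $\phi$ is Lipschitz, so
\[
\Exp|X|-1\le\Exp X\phi(X)\lesssim\fu/\Upsilon+o(1+\Exp|X|).\qedhere
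\]
\end{proof}

\begin{lemma}[Off-diagonal part]\label{lem:off}
In $L^1$, uniformly in $\xi$,
\[
\Exp_k[\cF(w)-\cF(d)]=\frac{\ii\xi\,u(z)}{N\omega_2(z)u'(z)}\,\cL C_0(z,\cdot)+o(\fu).
\]
\end{lemma}

\begin{proof}
The difference $\cF(w)-\cF(d)$ equals
\[
\frac q{dw}\big(e^{\ii\xi D(d)}-1\big)+Y(d)\big(e^{\ii\xi D(w)}-e^{\ii\xi D(d)}\big)+\frac q{dw}\big(e^{\ii\xi D(w)}-e^{\ii\xi D(d)}\big).
\]
By \eqref{eq:Dbounds} and Harnack's inequality for $d$, this is at most a constant times
\[
(\eta\Lambda)^{-1}\big(|1/w-1/d|+(1+|d|^{-2})\Av q\big).
\]
Its expectation with weight $\bar\Omega$ is $o(\fu)$, by \eqref{eq:d1} and parts 3 and 4 of Lemma \ref{lem:col}.

With weight $\Omega_0$ we have $|d|\asymp1$. On the event $|q|>|S|/4$ the difference is $O(1/(\eta\Lambda\rho))$, so this event contributes $o(\fu)$ by part 3. On its complement, the first two terms are $O\big((\eta\Lambda)^{-1}\Av q\,\Av\nn(d-S)\big)$. They also contribute $o(\fu)$ by part 3.

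The third term is then $O((\Av q)^2/(\eta\Lambda))$, and $(\Av q)^2/\nu$ is uniformly integrable. By the mean value property, $q=O(\sqrt\nu)$ and $d-S=o(1)$ in probability, uniformly over admissible points. The third term therefore equals
\[
\ii\xi\,\frac{q(z)}{S(z)^2}\,\cL\,\partial\Big(\frac qS\Big)
\]
up to $o(\nu/(\eta\Lambda))$, in probability and hence in $L^1$. Now apply \eqref{eq:qq} and Cauchy's estimate in $z'$.
\end{proof}

\begin{lemma}[Diagonal part]\label{lem:on}
In $L^1$, uniformly in $\xi$, with $a=|x|^2/N$,
\[
\Exp_k\cF(d)=\frac{P\,\hat u(z)}{\omega_2(z)\hat u'(z)}\,\Exp\big[g_a(z)(e^{\ii\xi\cL g_a}-1)\big]+o(\fu).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Dbounds} and part 2 of Lemma \ref{lem:col}, the weight $\Omega_0$ contributes at most $(C\tau^{2-\gamma}+o(1))\fu$. In the term with $\Omega_j$, integration over $a_j$ produces $\eps(N\eta\Lambda)^{-1}\mathcal I(d_j,r_j,S)$, where
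\[
\mathcal I(f,r,S):=\frac{N\eta\Lambda}\eps\,\Exp\big[\chi(a|r(z)|)\,\cF(f+ar)\big].
\]
If $\Im f\gtrsim\rho$, then \eqref{eq:Dbounds} gives $\eta\Lambda|\cF(f)|\lesssim1+\Im(-1/f(z))$. So $|\mathcal I(d_j,r_j,S)|\lesssim|r_j|^\gamma$, by Lemma \ref{lem:entry}. These variables are uniformly integrable, since $\Exp|r_j|^2\lesssim1$ by \eqref{eq:weakreg} and exchangeability. We claim that
\begin{equation}\label{eq:claim}
\mathcal I(d_j,r_j,S)-\mathcal I(\omega_2,-\omega_2\hat u,\omega_2)\to0\quad\text{in probability}.
\end{equation}
For the deterministic triple, $Y=-a\hat u/(\omega_2(1-a\hat u))$ and $D=\cL g_a$. Removing the cutoff $\chi$ for this triple costs $O(\tau^{2-\gamma}\fu)$ in total, by \eqref{eq:moments}. So \eqref{eq:claim} implies the lemma, on summing over $j$ and letting $\tau\to0$.

To prove \eqref{eq:claim}, take a connected compact set of admissible points containing our circles. Apply Lemma \ref{lem:col} to column $k$ of $H$ and to row $j$ of $H^{(k)}$. Together with the local law, it shows that $d_j-\omega_2$ and $r_j+1/\omega_1$ are $o(1)$, and that their imaginary parts are $o(\rho)$. These bounds hold in probability, uniformly on the set by the mean value property. Passing to harmonic conjugates, we find real random constants $t_1,t_2=o(1)$ such that $(d_j,r_j,S)$ has the form
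\begin{equation}\label{eq:triple}
f=\omega_2+t_1+o(\rho),\qquad r=-1/\omega_1+t_2+o(\rho),\qquad S=\omega_2+o(\rho).
\end{equation}
By Lemma \ref{lem:det}, the deterministic triple has the same form. It suffices to show that all such triples give the same value of $\mathcal I$, up to $o(1)$.

If $\eta\asymp1$, then $|f+ar|\asymp1+a$. So $\eta\Lambda\cF$ and $\chi$ change by $o(1)$ uniformly in $a$, and \eqref{eq:moments} suffices.

Suppose that $\eta\to0$. Then $t_1,t_2$ need not be $o(\rho)$, and we absorb them by translating $a$. Write $\omega_2=\omega_0+\rho A_1$ and $-1/\omega_1=r_0+\rho A_2$. Here $\omega_0>0>r_0$ are constants of order one, and $A_1,A_2$ are bounded holomorphic functions with imaginary parts of order one. Put
\[
a_0=-\frac{\omega_0}{r_0},\qquad a_*=-\frac{\omega_0+t_1}{r_0+t_2}=a_0+o(1),\qquad a=a_*+\rho t .
\]
For $|t|\le L$ we have
\[
f+ar=\rho\big(A_1+a_0A_2+tr_0+o(1)\big).
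\]
Thus $\rho\eta\Lambda\cF(f+ar)$ is bounded and, up to $o(1)$, does not depend on the triple. By (S), the density of $t$ in this range is $(1+o(1))\rho\eps N^{-1}c_0\gamma a_0^{-\gamma-1}$. So the range $|t|\le L$ contributes the same amount for all triples, up to $o(1)$.

For $|t|>L$ and large $L$, we have $|f+ar|\gtrsim|a-a_*|$ and $\Im(f+ar)\lesssim\rho(1+a)$. By \eqref{eq:Dbounds},
\[
\eta\Lambda|\cF(f+ar)|\lesssim\rho\,(1+|a-a_*|^{-2}).
\]
This range contributes $O(\rho+1/L)$ to $\mathcal I$. Letting $L\to\infty$ proves \eqref{eq:claim}.
\end{proof}

We can now finish the proof of Theorem \ref{thm:main}. Let $Z=\cL\cen{\Tr\G}$ and $\varphi(\xi)=\Exp e^{\ii\xi Z}$. By \eqref{eq:logder}, $Z=Z_k+D(w)$, where $Z_k$ does not depend on $h_k$. We have $|\Exp_kY|\lesssim\eps+\nu$ and $\eta\Lambda\Exp_k|D(w)|=o(1)$. Proposition \ref{prop:lin} and Lemma \ref{lem:tight} therefore give
\[
\Exp\big[Xe^{\ii\xi Z}\big]=\frac{N\mathsf A}\Lambda\,\Exp\big[e^{\ii\xi Z_k}\Exp_k\cF(w)\big]+o(1),\qquad\Exp e^{\ii\xi Z_k}=\varphi(\xi)+o(1).
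\]
Insert Lemmas \ref{lem:off} and \ref{lem:on}, whose main terms are $O(\nu/(\eta\Lambda))$ and $O(\eps/(\eta\Lambda))$, and the formula for $\mathsf A$ from Lemma \ref{lem:det}. In the first term use $\hat u'/\hat u=(1+O(\eps/\eta))u'/u$; the error is $o(\fu)$ because $\nu=o(\eta)$. We obtain
\[
\Exp\big[Xe^{\ii\xi Z}\big]=\frac{\varphi(\xi)}\Lambda\Big(\ii\xi\,\cL C_0(z,\cdot)+NP\,\Exp\big[g_a(z)(e^{\ii\xi\cL g_a}-1)\big]\Big)+o(1).
\]
Conjugating and changing the sign of $\xi$ gives the same formula at $\bar z$. Summing over the points $z_p,\bar z_p$ yields, uniformly in $|\xi|\le1$,
\[
\varphi'(\xi)=\Big(-\xi\,\cL^{\otimes2}C_0+\ii NP\,\Exp\big[\cL g_a\,(e^{\ii\xi\cL g_a}-1)\big]\Big)\varphi(\xi)+o(1).
\]

Here $NP\,\Exp$ may be replaced by $N^{2-\gamma}\int\Pi(da)$. Indeed, the range $a\le\tau$ contributes $O(\tau^{2-\gamma})$ to both. On $a>\tau$ the ratio of the densities tends to one uniformly, and \eqref{eq:g} applies. When $\eta\asymp1$ one can instead integrate by parts and use only (T).

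The coefficient of $\varphi$ is bounded, by \eqref{eq:ubounds} and \eqref{eq:g}. Solving the equation with $\varphi(0)=1$ proves \eqref{eq:main}.

If $n\to\infty$, then $\sup_a|\cL g_a|\lesssim n^{-1/2}$ by \eqref{eq:g}, so the integrand in \eqref{eq:main} may be replaced by $-\frac12(\cL g_a)^2$. If $n\to0$, both versions of the integral term tend to zero. The size of $C_N(z_p,\bar z_p)$ follows from \eqref{eq:ubounds} and \eqref{eq:g}. When $\eps=o(\eta)$, Cauchy's estimate allows us to drop the hats. \qed

\section{Proof of Theorem \ref{thm:edge}}\label{sec:edge}

Here $\theta=\rho=\sqrt\eta$ and $\eta\Lambda=1+\sqrt n$. The conditions \eqref{eq:hyp} hold in all four cases; for the last two, note that $N^{1-\alpha/2}\le N^{-2/3}$ when $\alpha>10/3$.

By \eqref{eq:u}, locally uniformly in $v\notin\R$,
\[
u(\lambda_++\eta v)=y^{-1/2}\big(1-y^{-1/4}\sqrt{\eta v}+O(\eta)\big).
\]
Hence $\eta^2C_0(\lambda_++\eta v,\lambda_++\eta v')\to\Exp\,\mathcal G(v)\mathcal G(v')$. Substitute $a=\sqrt y\,(1+y^{-1/4}\sqrt\eta\,t)$. For $v\in\C^+$, locally uniformly in $t$,
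\[
\eta g_a(\lambda_++\eta v)=k_{v+\fs\eps/\eta}(t)+o(1),\qquad N^{2-\gamma}\Pi(da)=(1+o(1))\,n\varkappa\,dt .
\]
By \eqref{eq:g}, the range $|t|>L$ contributes $O(n(1/L+\rho))$ to $N^{2-\gamma}\int|\eta g_a|^2\,\Pi(da)$.

If $n\to\infty$, Theorem \ref{thm:main} therefore shows that $n^{-1/2}\Theta_N$ has a Gaussian limit, with the covariances of $W(k_{v+\fs\lim\eps/\eta})$. This proves parts 1 and 2; in part 2, $n=N^{5/2-3\alpha/4}\to\infty$. In part 3 we have $n=1$, and the integral in \eqref{eq:main} converges to the L\'evy--Khintchine exponent of the corresponding linear combination of the variables $\mathcal N(k_v)$. In part 4 we have $n\to0$, and only $C_0$ remains. \qed

\section{Proof of Theorem \ref{thm:out}}\label{sec:out}

Now $\theta\asymp1$, $\rho\asymp\eta$ and $n\asymp n'$. Also $n'\ge1$ for large $N$ in all three cases, so \eqref{eq:hyp} holds. The kernel $\eta^2C_0$ tends to zero.

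With $u=u(E)$ and $u'=u'(E)<0$, substitute $a=u^{-1}(1-\eta tu'/u)$. Taylor's formula gives, for $v\in\C^+$ and locally uniformly in $t$,
\[
\eta g_a(E+\eta v)=k_{v+\fs\eps/\eta}(t)+o(1),\qquad N^{2-\gamma}\Pi(da)=(1+o(1))\,n'\varkappa\,dt .
\]
The range $|t|>L$ is again controlled by \eqref{eq:g}. In parts 1 and 2 we have $n'\to\infty$, because $n'=N^{3-\alpha}$ in part 2. In part 3 we have $n'=1$ and $\eps/\eta\to0$. The three limits follow from Theorem \ref{thm:main}, as in Section \ref{sec:edge}. \qed

\appendix
\section{Appendix}

Let $\mathbf x$ be a vector of independent copies of $x$, and let $B$ be a deterministic matrix.

\begin{lemma}\label{lem:quad}
For every $L>0$,
\[
\Exp|\mathbf x^*B\mathbf x-\Tr B|\le2\,\Exp[|x|^2;|x|>L]\sum_j|B_{jj}|+(L^2+2)\|B\|_{HS}.
\]
Let $(x_j',x_j'')$ be independent copies of a centred pair $(x',x'')$, and let $\mathsf r$ be the largest Euclidean norm of a row or column of $B$. Then
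\begin{gather*}
\Exp\Big|\sum_{i\ne j}\overline{x_i'}B_{ij}x_j''\Big|^2\le2\,\Exp|x'|^2\,\Exp|x''|^2\,\|B\|_{HS}^2,\\
\Exp\Big|\sum_{i\ne j}\overline{x_i'}B_{ij}x_j'\Big|^4\le C\|B\|_{HS}^2\Big((\Exp|x'|^2)^4\|B\|_{HS}^2+(\Exp|x'|^4)^2\mathsf r^2\Big).
\end{gather*}
\end{lemma}

\begin{proof}
The second bound follows by expanding the square. For the first, apply it to the off-diagonal part, and split the diagonal terms at $|x_j|=L$. For the third, the decoupling inequality \cite[Theorem 3.1.1]{dlPG99} replaces one of the two vectors by an independent copy, at the cost of a constant. Then apply twice the bound
\[
\Exp\Big\|\sum_jU_j\Big\|^4\le C\Big(\sum_j\Exp\|U_j\|^2\Big)^2+C\sum_j\Exp\|U_j\|^4
\]
for independent centred vectors in a Hilbert space, and use $(\Exp|x'|^2)^2\le\Exp|x'|^4$.
\end{proof}

\begin{lemma}\label{lem:ball}
There are $c,C>0$, depending only on the law of $x$, such that for every non-zero positive semidefinite $B$,
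\[
\Prob(\mathbf x^*B\mathbf x\le c\Tr B)\le C\exp(-c\Tr B/\|B\|).
\]
\end{lemma}

\begin{proof}
We may assume that $\|B\|=1$ and that $\Tr B$ is large. If $\mathbf x'$ is an independent copy of $\mathbf x$, then
\[
\Prob(\|B^{1/2}\mathbf x\|\le t)^2\le\Prob(\|B^{1/2}(\mathbf x-\mathbf x')\|\le2t).
\]
By symmetry, $\mathbf x-\mathbf x'$ has the law of $(e_jv_j)$, where $v_j=x_j-x_j'$ and the $e_j$ are independent uniform signs. Choose $0<t_1<t_2$ with $p:=\Prob(t_1\le|v_j|\le t_2)>0$, and let $J=\{j:t_1\le|v_j|\le t_2\}$. By Chernoff's bound, $\sum_{j\in J}B_{jj}\ge p\Tr B/2$ outside an event of probability $\exp(-p\Tr B/8)$.

Condition on $v$ and on the signs outside $J$. Then $\phi=\|B^{1/2}(e_jv_j)\|$ is a convex $t_2$-Lipschitz function of the remaining signs, and its second moment is at least $t_1^2\sum_{j\in J}B_{jj}$. Talagrand's inequality \cite[Chapter 7]{BLM13} states that
\[
\Prob(|\phi-\operatorname{med}\phi|>t)\le4\exp\big(-t^2/(16t_2^2)\big).
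\]
It implies that $\operatorname{med}\phi\ge t_1\sqrt{p\Tr B/2}-Ct_2$. A second application, with $t=\frac12\operatorname{med}\phi$, proves the lemma.
\end{proof}

\end{document}
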